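# A Rescaling Approach to the Short-Term Value of Pooling Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernstein, Modaresi and Sauré compare a retailer that pools the data of all its customers with one that learns each customer profile separately. In their stylized market, one product is offered at a time, profiles are equally likely, and all suboptimal products share one optimality gap and one Kullback-Leibler divergence. They show that an approximate lower bound on the advantage of pooling is non-negative over a window of horizons once two monotone thresholds are passed, one for the number of profiles and one for the share of the largest cluster. We give a short, self-contained proof of this theorem. The proof measures regret per customer and stretches the horizon in proportion to the number of profiles. It covers every market in which the approximate bound is positive at some horizon. Like the original theorem, the result concerns that bound and not the exact regrets.

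**Keywords:** Data Pooling, Personalization, Multi-Armed Bandit, Monotone Thresholds

## 1 Introduction

**Motivation and Objective.** A retailer that pools data across dissimilar customers learns quickly, but it settles on a product that is wrong for some of them. Theorem 2 of Bernstein et al. (2017) describes when the speed is worth the error, as measured by an approximate bound on the difference in regret. Its proof maximizes this bound over the horizon and then analyzes two implicit inequalities derived from the maximum. Our objective is to prove the whole theorem without these calculations.

**Model.** There are $I$ equally likely customer profiles, grouped into $K$ clusters, and each cluster has its own favorite product. The largest cluster accounts for a share $P_1$ of arrivals. Each customer is shown one product, and any product other than the favorite lowers the purchase probability by the same amount. The *data-intensive* policy runs one bandit algorithm per profile, whereas the *pooling* policy runs a single algorithm for everyone.

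**Main Contributions.** The paper makes two contributions within this model.

*We derive both thresholds from one comparison.* Per customer, the approximate bound for the data-intensive policy depends only on the number of arrivals per profile. The bound for the pooling policy falls as total arrivals or $P_1$ grow. Adding profiles and customers in the same proportion therefore preserves any advantage of pooling, and so does raising $P_1$. The two thresholds are two descriptions of the boundary of one monotone set.

*We show that the shorter argument loses nothing.* Each threshold condition is necessary and sufficient for the approximate bound to be positive at some horizon. The same proof handles the Thompson Sampling version of the theorem. The original proof treats the horizon as a real number, and so does ours. A short additional argument covers integer horizons.

**Organization of the Paper.** Section 2 discusses earlier work, and Section 3 defines the bound. Section 4 states the theorem, and Section 5 concludes. The proof is in Appendix A, and the two extensions are in Appendix B.

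## 2 Literature Review

Two streams of work bear on this paper: one on the value of pooling, and one on regret bounds.

**Value of Pooling.** The model and the theorem are due to Bernstein et al. (2017), whose paper appeared in *Management Science* in 2019. Our numbering and comparisons refer to the 2017 manuscript. We know of no proof that takes a different route from theirs.

Their proof writes the bound as $A'\ln t-B't-C'$. It sends the case $P_1=1$ to a separate result (their Theorem A.1), imposes $A'>0$, and evaluates the bound at its maximizer $A'/B'$. It then converts positivity of the maximum into two inequalities, each with the unknown on both sides through an auxiliary function $f(I,P)$. Existence and monotonicity of the thresholds rest on their Lemma 2, which determines the signs of both partial derivatives of $f$.

Our proof needs no case split, sign condition, maximizer, implicit inequalities or function $f$. We keep two of their ingredients: concavity as the reason that the good horizons form an interval, and the fact that the logarithmic term of the UCB1 bound responds to $P_1$ more strongly than its constant term does.

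In offline stochastic optimization, Gupta and Kallus (2022) show that pooling can help when there are many problems with little data on each. Holding the data per profile fixed while profiles are added, as we do, is in the spirit of their regime. Lu and Zhang (2026) obtain nearly optimal regret rates when contexts form unknown clusters. We use no result from either paper.

**Regret Bounds.** The function we study combines the lower bound of Lai and Robbins (1985) with the upper bound of Auer et al. (2002). The lower bound is asymptotic, and Garivier et al. (2019) illustrate that actual regret can stay well below it for a long time. We therefore distinguish throughout between the approximate bound and the exact difference in regret.

## 3 Model and Preliminaries

**Problem Definition.** We adopt the setting of Section 6.2 of Bernstein et al. (2017). There are $K\ge2$ clusters and $K$ products of unit price. Profiles are drawn independently and uniformly from $I$ possibilities. A customer in cluster $k$ buys product $j$, if offered, with probability $\mu_j^k$. For all $j\ne k$, the gap $\mu_k^k-\mu_j^k$ equals $\Delta\in(0,1]$, and the Kullback-Leibler divergence of $\mathrm{Bernoulli}(\mu_j^k)$ from $\mathrm{Bernoulli}(\mu_k^k)$ equals $D\in(0,\infty)$. Regret is the expected revenue lost relative to showing every customer their favorite product.

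The cluster shares form a probability vector $P=(P_1,\dots,P_K)$ with $P_1>P_k$ for all $k\ge2$. We call such a vector *admissible* and write $P':=(P_2,\dots,P_{K-1})$. Whenever $P_1$ varies, $P'$ stays fixed and $P_K$ absorbs the change. Set

$$a:=\frac{(K-1)\Delta}{D},\qquad c:=1+\frac{\pi^2}{3},\qquad d_k:=(P_1-P_k)\Delta\in(0,1],\quad k=2,\dots,K.$$

**Approximate Bound.** The theorem concerns the function

$$G(t,I,P):=aI\ln\frac tI-\left[(1-P_1)\Delta t+\sum_{k=2}^K\left(\frac{8\ln t}{d_k}+c\,d_k\right)\right].\tag{1}$$

Since $\sum_{k\ge2}d_k=(KP_1-1)\Delta$, this is exactly the function $G_{2l}$ of Bernstein et al. (2017) under uniform arrivals.

We recall their reasons for this definition, although the proof uses only the formula. For a single profile, any consistent policy has regret at least $(a-o(1))\ln n$ as the number $n$ of its customers grows (Lai and Robbins 1985). Dropping the $o(1)$, replacing $n$ by its mean $t/I$, and summing over profiles gives the first term.

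The bracket bounds the regret of the pooling policy under UCB1. In the pooled market, product $j$ sells with probability $\sum_kP_k\mu_k^k-(1-P_j)\Delta$. Thus product 1 is the best single product, it loses $(1-P_1)\Delta$ per customer, and product $k$ trails it by $d_k$. For rewards in $[0,1]$ and gaps $d_k$, the expected regret of UCB1 against the best arm after $t$ plays is at most the sum in (1) (Auer et al. 2002, Theorem 1).

**Conventions.** As in the original proof, $t\ge1$ is real, $I\ge3$ is an integer, and $I$ and $P$ vary independently. Appendix B treats integer $t$ and shows that excluding $I\le2$ costs nothing.

## 4 Value of Pooling Information

### 4.1 Regret per Customer

Let $h(x):=(\ln x)/x$. This function has maximum value $1/e$ at $x=e$ and decreases to zero afterward. Dividing (1) by $t$ gives

$$\frac{G(t,I,P)}{t}=a\,h(t/I)-u(t,P),\qquad u(t,P):=(1-P_1)\Delta+\frac1t\sum_{k=2}^K\left(\frac{8\ln t}{d_k}+c\,d_k\right).\tag{2}$$

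The first term depends on $t$ and $I$ only through their ratio, and the second does not involve $I$. The proof rests on this separation.

### 4.2 Thresholds for Pooling

The next result contains Theorem 2 of Bernstein et al. (2017).

**Theorem 1.** *In the setting of Section 3, there are thresholds $\tilde I_l(P)\le\infty$, non-increasing in $P_1$, and $\tilde P_1(I,P')\le1$, non-increasing in $I$, with the following properties.*

*(i) Each of the conditions $I\ge\tilde I_l(P)$ and $\tilde P_1(I,P')<P_1\le1$ holds if and only if $G(t,I,P)>0$ for some $t\ge1$.*

*(ii) When these conditions hold, there are $\tilde t_l(I,P)$ and $\tilde t_u(I,P)$ with $1<I<\tilde t_l(I,P)<\tilde t_u(I,P)\le\infty$ such that*

$$G(t,I,P)\ge0\quad\Longleftrightarrow\quad\tilde t_l(I,P)\le t\le\tilde t_u(I,P).$$

*(iii) The threshold $\tilde I_l(P)$ is finite if and only if $P_1>1-(K-1)/(eD)$.*

The original statement consists of the monotonicity of the thresholds and the non-negativity of $G$ on a window when both conditions hold. Parts (i) and (iii) show that we have not made the task easier by choosing conservative thresholds. The original thresholds are built so that together they force $G$ to be positive somewhere. By (i), every market they certify in this way also meets our conditions. The constant in (iii) is implicit in the limit of their inequality (A.6).

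Identity (2) also explains the three drivers that Bernstein et al. (2017) identify.

- *Heterogeneity* ($P_1$): The pooled bound per customer always exceeds $(1-P_1)\Delta$, while the data-intensive term never exceeds $a/e$. Part (iii) compares these two numbers.
- *Number of profiles* ($I$): The data-intensive term peaks at $t=eI$. More profiles move this peak to a later time, at which the pooled bound is lower.
- *Number of customers* ($t$): As $t$ grows, $G/t$ tends to $-(1-P_1)\Delta$. The window is therefore bounded whenever $P_1<1$.

## 5 Conclusion

The short-term pooling theorem follows from comparing the two bounds per customer at a fixed number of arrivals per profile. This comparison gives both thresholds and their monotonicity, and it shows that the two conditions in the theorem are equivalent. A corresponding statement about exact regrets would require a finite-horizon lower bound for the data-intensive policy, which we do not provide here.

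## A Proofs

**Proof of Theorem 1.** Call $(I,P)$ *favorable* if $G(t,I,P)>0$ for some $t\ge1$, and call any such $t$ a *witness*. Since $u>(1-P_1)\Delta\ge0$, identity (2) gives $G<0$ on $[1,I]$. Every witness therefore exceeds $I\ge3$.

*Step 1 (Comparison).* For $t\ge3$, the function $u$ decreases in $t$, because $h(t)$ and $1/t$ do. It also decreases in $P_1$. Indeed, raising $P_1$ lowers $(1-P_1)\Delta$ and raises every $d_k$, and the map $d\mapsto(8\ln t)/d+cd$ has derivative at most $c-8<0$ on $(0,1]$.

Let $t$ be a witness for $(I,P)$. Take $J\ge I$ and an admissible $Q$ with $Q_1\ge P_1$ and $Q'=P'$. Replacing $(t,I,P)$ by $(tJ/I,J,Q)$ leaves the first term of (2) unchanged and does not increase $u$. Hence *a favorable pair stays favorable when $I$ or $P_1$ is raised.*

*Step 2 (Thresholds).* Define

$$\tilde I_l(P):=\min\{I\ge3:(I,P)\text{ is favorable}\},\qquad \tilde P_1(I,P'):=\inf\{P_1:(I,P)\text{ is favorable}\}.$$

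The infimum is over admissible $P$ with the given $P'$. Empty sets receive the values $\infty$ and $1$, respectively. By Step 1, the first set grows with $P_1$ and the second grows with $I$, so both thresholds are non-increasing.

Step 1 also shows that either $I\ge\tilde I_l(P)$ or $P_1>\tilde P_1(I,P')$ makes $(I,P)$ favorable. Conversely, a favorable pair satisfies the first inequality by definition. It satisfies the second because a small decrease in $P_1$ preserves admissibility and, by continuity, the inequality $G>0$. This proves (i).

*Step 3 (Window).* As a function of $x=\ln t$, expression (1) is an affine function minus $(1-P_1)\Delta e^x$, so it is concave. Thus $\{t\ge1:G\ge0\}$ is a closed interval disjoint from $[1,I]$. For a favorable pair, it contains a neighborhood of a witness. This proves (ii).

*Step 4 (Finiteness).* By (2), $G/t$ is always less than $a/e-(1-P_1)\Delta$. Along $t=eI$, it converges to this number as $I\to\infty$. Hence some $I$ makes $(I,P)$ favorable exactly when this number is positive, which proves (iii). □

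## B Extensions to Thompson Sampling and Integer Horizons

For Thompson Sampling, Bernstein et al. (2017, Appendix B) draw on the analysis of Agrawal and Goyal (2012). They replace the sum in (1) by $C_1\ln t+C_2$, where

$$C_1:=1152\Big(\sum_{k=2}^Kd_k^{-2}\Big)^2+288\sum_{k=2}^Kd_k^{-2}+72\sum_{k=2}^Kd_k^{-1},\qquad C_2:=192K\sum_{k=2}^Kd_k^{-2}+104(K-1).$$

**Corollary B.1.** *Theorem 1 holds for this version of $G$.*

*Proof.* Identity (2) now holds with $u=(1-P_1)\Delta+(C_1\ln t+C_2)/t$. The coefficients $C_1$ and $C_2$ are positive, continuous, and decreasing in each $d_k$. Hence $u$ exceeds $(1-P_1)\Delta$, converges to it as $t\to\infty$, and decreases in both $t$ and $P_1$ for $t\ge3$. Moreover, $G$ is still concave in $\ln t$. Appendix A uses nothing else. □

The UCB1 bound has the same form, with $C_1=\sum_{k\ge2}8/d_k$ and $C_2=c\sum_{k\ge2}d_k$. Pinsker's inequality for Bernoulli distributions states that $D\ge2\Delta^2$. For either algorithm, it follows that

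$$C_1\ge\frac{8(K-1)}{\Delta}\ge16a.\tag{B.1}$$

In particular, if $I\le2$, then $G\le(aI-C_1)\ln t-C_2<0$ for all $t\ge1$. Theorem 1 thus extends to these values of $I$ with $\tilde P_1(I,P'):=1$.

**Corollary B.2.** *For either version of $G$, Theorem 1 holds with $t$ restricted to the positive integers. The restriction raises $\tilde I_l(P)$ by at most one.*

*Proof.* We first show that if $(I,P)$ is favorable, then $(I+1,P)$ has an integer witness. For $3\le t\le e(I+1)$, we have $1-\ln(t/I)\ge-\ln(1+1/I)\ge-1/I$. On this range, (B.1) gives

$$t^2\,\frac{\partial}{\partial t}\frac{G(t,I,P)}{t}=aI\Big(1-\ln\frac tI\Big)+C_1(\ln t-1)+C_2\ge-a+16a(\ln3-1)>0.$$

So $(I,P)$ has a witness $t\ge e(I+1)$. The integer $n:=\lceil t\rceil$ satisfies $t\le n\le t+t/I$, and hence $e\le n/(I+1)\le t/I$. Therefore $h(n/(I+1))\ge h(t/I)$ and $u(n,P)\le u(t,P)$. By (2), $n$ is a witness for $(I+1,P)$.

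It follows that the property of having an integer witness is preserved when $I$ is raised. It is also preserved when $P_1$ is raised, with the same witness. Step 2 applied to this property gives the monotone thresholds and (i). Step 3 gives (ii), and the window now contains an integer. Finally, the new threshold on $I$ lies between $\tilde I_l(P)$ and $\tilde I_l(P)+1$, so (iii) is unchanged. □
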